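# THE SHARP THRESHOLD FOR PARTIAL RECOVERY OF CRYO-EM ORIENTATIONS FROM COMMON LINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orientations of $N$ cryo-electron microscopy (cryo-EM) images can be inferred from their common lines, most of which are misidentified at high noise levels. Singer and Shkolnisky studied a model in which the orientations are uniformly random, and each common line is correct with probability $p$ and uniformly random otherwise. They derived the threshold $6\sqrt2/(5\sqrt N)$ for their eigenvector method. We determine the threshold of the model itself, with no restriction on running time. It is $\lambda_*/N$, where $\lambda_*$ is the mean degree at which the densest subgraph of an Erdős–Rényi graph reaches $3/2$ edges per vertex. Below the threshold, the data are asymptotically indistinguishable from pure noise. Above it, a positive fraction of the orientations can be recovered exactly, up to a global orthogonal transformation, and this fraction tends to one as $Np$ grows. We also find the sharp threshold when the lines are rounded to $L$ directions. For $L=N^\alpha$ with $\alpha>1/2$, the density $3/2$ is replaced by $3\alpha/(2\alpha-1)$. For $L\to\infty$ with $L^2\log L=o(N)$, there is an all-or-nothing transition at $\sqrt{24\log L}/(L\sqrt N)$.

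**Key words.** Cryo-electron microscopy, common lines, information-theoretic threshold, body-and-pin frameworks, densest subgraph, second moment method.

## 1. Introduction.

A cryo-EM experiment produces noisy two-dimensional projections of many copies of a molecule, each in an unknown orientation. The Fourier transform of a projection is a central slice of the Fourier transform of the molecule, so any two transformed images agree along a line. Angular reconstitution [1, 2] uses these common lines to orient the images. At realistic noise levels most detected lines are wrong, and one would like to know how many correct lines are needed.

Voting [3] filters the detected lines through triplets of images. Singer and Shkolnisky [4] used all lines at once, through eigenvector and semidefinite relaxations. They also proposed the model studied here, in which each line is correct with probability $p$. A random matrix argument led them to the threshold $6\sqrt2/(5\sqrt N)$, and the spectrum behind that argument was computed by Hadani and Singer [5]. Later methods use unsquared deviations [6], algebraic constraints [7], or higher representations of SO(3) [8, 9]. For the related problem of group synchronization with uniform outliers, statistical bounds were obtained in [10] and exact recovery from consistent cycles in [11]. We know of no earlier determination of the threshold of the common-lines model over all estimators.

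In this paper we find that threshold, including its constant. It is $\lambda_*/N$, so a bounded number of correct lines per image suffices to recover a positive fraction of the orientations, and no method can lower the constant. We also determine the threshold at finite angular resolution, in the two ranges given in the abstract. These are statements about information: our estimators are not computationally efficient.

In Section 2 we define the model and state the theorems. In Section 3 we identify the common-line equations with the constraints of a planar framework of rods and pins. Their rank is then given by the molecular theorem of Jackson and Jordán [12], extended to all dimensions by Katoh and Tanigawa [13]. We turn this rank formula into a probability estimate. In Section 4 we show that two sets of rotations sharing many common lines are partly congruent.

Sections 5 and 6 prove the two sides of the threshold $\lambda_*/N$. The constant comes from the densest subgraph theorem of Anantharam and Salez [14]. The closest precedent is the work of Ding and Du on correlated random graphs [15, 16]. We take from them the idea of truncating a second moment by subgraph density, which builds on [17]. Density thresholds also govern the rigidity of random bar frameworks [18, 19], but there the graph is given, whereas here it is hidden among the outliers. Section 7 treats coarse resolution by a conditional second moment of the type used by Niles-Weed and Zadik [20].

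## 2. The probabilistic model and the threshold probability.

A *configuration* is an element $R=(R_1,\dots,R_N)$ of $\mathrm{SO}(3)^N$. Let $X_i$ be the $3\times2$ matrix of the first two columns of $R_i$, let $n_i$ be the third column, and put $s_{ij}=\|n_i\times n_j\|$. For $i<j$ the common line has direction $\ell_{ij}=\ell_{ji}=n_i\times n_j/s_{ij}$. Its angles $\theta_{ij},\theta_{ji}\in\mathbb T=\mathbb R/2\pi\mathbb Z$ in the two images are defined by

$$X_ic_{ij}=X_jc_{ji}=\ell_{ij},\qquad c_{ij}=(\cos\theta_{ij},\sin\theta_{ij})^T. \tag{2.1}$$

Primes denote the same quantities for a second configuration $R'$. Matrix norms are operator norms.

The sign of a line cannot be observed, so we identify $(\theta_{ij},\theta_{ji})$ with $(\theta_{ij}+\pi,\theta_{ji}+\pi)$. At resolution $L=\infty$, let $C_{ij}(R)$ be this class. At a finite even resolution $L\ge8$, first round both angles down to multiples of $2\pi/L$; then $C_{ij}$ has $M=L^2/2$ possible values. The distance $d$ between two rounded values is the larger of the two angular differences, counted in grid steps and minimized over the sign.

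The true rotations are independent and Haar distributed. The correct pairs form an independent, unobserved Erdős–Rényi graph $G\sim G(N,p)$. We observe $Y_e=C_e(R)$ for $e\in G$, and an independent uniform value $Y_e$ for every other pair. For $L=\infty$ this is the model of [4, Sections 5.1 and 7]. Let $P$ be the law of $Y$, and let $Q$ be the uniform law, which corresponds to $p=0$.

The data are invariant under a global orthogonal transformation, so we measure the success of an estimate $\hat R$ by

$$\mathrm{ov}_\delta(\hat R)=\max_{O\in \mathrm O(3)}\frac1N\#\{i:\|\hat X_i-OX_i\|\le\delta\}.$$

We call the data *uninformative* if, for every bounded measurable $\phi$,

$$\mathbb E\,\big|\,\mathbb E[\phi(R_1,R_2)\mid Y]-\mathbb E\phi(R_1,R_2)\big|\to0\qquad(N\to\infty). \tag{2.2}$$

This rules out recovery in two senses.

- Every estimator has $\mathrm{ov}_{\delta}\to0$ in probability whenever $\delta\to0$. Indeed, $\mathrm{ov}_\delta^2$ is at most the fraction of ordered pairs with $\|\hat X_i^T\hat X_j-X_i^TX_j\|\le2\delta$. Apply (2.2) to a finite cover by small balls, and use that $X_1^TX_2$ has no atoms.
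- The correlation $N^{-1}\sum_i\hat X_iX_i^T$ tends to zero in probability. To see this, expand its squared Frobenius norm and apply (2.2) to the entries of $X_i^TX_j$.

We identify a graph $F$ with its edge set and write $e_F(U)$ for the number of its edges inside $U$. For $G\sim G(N,\lambda/N)$, the maximum of $e_G(U)/|U|$ over nonempty $U$ converges in probability to a constant $\varrho(\lambda)$ [14, Theorem 3]. The function $\varrho$ equals 1 on $(0,1]$, and is continuous, strictly increasing and unbounded on $[1,\infty)$ [15, Section 2.1]. For $1/2<\alpha\le\infty$ put

$$\tau(\alpha)=\frac{3\alpha}{2\alpha-1},\qquad\tau(\infty)=\frac32,\qquad\lambda_*(\alpha)=\varrho^{-1}(\tau(\alpha)).$$

We write whp for "with probability $1-o(1)$".

**Theorem 2.1.** *Suppose $\log L/\log N\to\alpha\in(1/2,\infty]$, where $L=\infty$ is allowed. Let $p=\lambda/N$ with $\lambda>0$ fixed.*

*(i) If $\lambda<\lambda_*(\alpha)$, then $\|P-Q\|_{\mathrm{TV}}\to0$ and the data are uninformative.*

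*(ii) If $\lambda>\lambda_*(\alpha)$, there are constants $\eta,K>0$ and an estimator with $\mathrm{ov}_{K/L}\ge\eta$ whp. For $L=\infty$ this reads $\mathrm{ov}_0\ge\eta$. For each $\alpha$, one can take $\eta\to1$ as $\lambda\to\infty$.*

**Theorem 2.2.** *Suppose $L\to\infty$ and $L^2\log L=o(N)$. Let*

$$p=\beta\,\frac{\sqrt{24\log L}}{L\sqrt N},\qquad\beta>0\text{ fixed}.$$

*(i) If $\beta<1$, the data are uninformative.*

*(ii) If $\beta>1$, then for every $\epsilon>0$ there is $K$ such that a sample from the posterior has $\mathrm{ov}_{K/L}\ge1-\epsilon$ whp.*

The constant $\lambda_*=\lambda_*(\infty)$ lies in $(1,3]$ and is determined by the fixed-point formula of [14, Theorem 2]. Solving that equation numerically among laws on $\{0,\frac12,1\}$ suggests $\lambda_*\approx2.33$. We neither prove nor use this numerical value.

Below, $K$ denotes a constant that may change from line to line, and $m=\binom N2$. We will use two elementary facts.

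First, the pair $(\theta_{ij},\theta_{ji})$ is uniform given $R_i$. The direction $n_j$ randomizes the first angle, and the in-plane rotation of image $j$ randomizes the second.

Second, if $R_i',R_j'$ are within $t<s_{ij}/2$ of $OR_i,OR_j$ for some $O\in\mathrm{SO}(3)$, then

$$|\theta'_{ij}-\theta_{ij}|,\ |\theta'_{ji}-\theta_{ji}|\le8t/s_{ij}. \tag{2.3}$$

Indeed, we may take $O=I$. The cross product moves by at most $2t$, so $\ell_{ij}$ moves by at most $4t/s_{ij}$ and $c_{ij}$ by at most $5t/s_{ij}$.

## 3. Common lines as a framework of rods and pins.

For a graph $F$, let $\Theta_F(R)\in\mathbb T^{2|F|}$ list the angles on its edges. Let $r(F)$ be the maximal rank of the differential of $\Theta_F$, and let $\nu(F)=2|F|-r(F)$.

Give image $i$ the angular velocity $\omega_i$. Differentiating (2.1) yields

$$(\omega_i-\omega_j)\times\ell_{ij}=\dot\theta_{ji}\,n_j\times\ell_{ij}-\dot\theta_{ij}\,n_i\times\ell_{ij}.$$

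The two cross products on the right are independent. The kernel of the differential is therefore defined by

$$\omega_i-\omega_j\in\mathbb R\,(n_i\times n_j),\qquad ij\in F. \tag{3.1}$$

Read $n_i$ as the homogeneous coordinates of a line in the plane. Then (3.1) describes the infinitesimal motions of rods placed along these lines and pinned at their intersections.

The planar molecular theorem [12, 13] states that, for a simple graph $F$, the maximal rank of (3.1) over pairwise nonparallel lines is

$$\min_{\mathcal P}\big\{3(N-|\mathcal P|)+2\,\#(\text{edges of $F$ between different parts of }\mathcal P)\big\},$$

where $\mathcal P$ runs over the partitions of the vertices. This is Theorem 6.6 of the arXiv version of [13], with $d=2$. It is stated there for graphs that are edge-minimal for this value, and the remaining edges can be added back. Consequently

$$\nu(F)=\max_{\mathcal P}\sum_{U\in\mathcal P}\big(2e_F(U)-3(|U|-1)\big). \tag{3.2}$$

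Call $U$ *overbraced* if its term is positive. This forces $|U|\ge4$ and $e_F(U)\ge\frac54|U|$. The maximum in (3.2) is attained by a partition into singletons and overbraced sets.

We need a quantitative form of this rank formula. Write $C_F=(C_e(R))_{e\in F}$. All densities below are relative to uniform probability measures.

**Proposition 3.1.** *Let $F$ be nonempty with maximum degree at most $\Delta$. Suppose $L$ is finite, or $L=\infty$ and $\nu(F)=0$; in the latter case read $L^{\nu(F)}$ as 1. For every probability density $g$ and every $t\ge1$,*

$$\mathbb P\big(g(C_F)>tL^{\nu(F)}\big)\le K^{|F|}\,t^{-1/(32\Delta)},$$

*where $K$ is an absolute constant. Moreover, $C_F$ has a density.*

*Proof.* Parametrize each of the at most $2|F|$ relevant rotations by Euler angles in $\mathbb T^3$. Haar measure is the image of a measure with density at most $\pi/2$. At the cost of a factor $K^{|F|}$, we may therefore take the Euler angles uniform.

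Let $r=r(F)$. Choose $r$ coordinates $\Theta_B$ of $\Theta_F$ and $r$ Euler angles whose Jacobian determinant $J$ is not identically zero. We claim that for every measurable $A\subset\mathbb T^r$,

$$\mathbb P(\Theta_B\in A)\le K^{|F|}\,\mathrm{vol}(A)^{1/(32\Delta)}. \tag{3.3}$$

Let $w_{ij}$ be the vector $X_i^Tn_j$, viewed as a complex number. Then $|w_{ij}|=s_{ij}\le1$ and $\theta_{ij}=\arg w_{ij}\pm\pi/2$. The real and imaginary parts of $w_{ij}$ are integer polynomials in the sines and cosines of six Euler angles, of degree at most one in each angle.

Fix the unchosen Euler angles. An equation $\theta_{ij}=y$ implies the polynomial equation $\mathrm{Re}(e^{-\mathrm iy}w_{ij})=0$, of degree at most six. A solution of $r$ such angle equations with $J\ne0$ is a nondegenerate solution of these polynomial equations together with $r$ relations $\cos^2+\sin^2=1$. By Bézout's theorem there are at most $12^r$ such solutions. The area formula and Fubini's theorem give

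$$\mathbb P(\Theta_B\in A,\ |J|\ge s)\le12^r\,\mathrm{vol}(A)/s. \tag{3.4}$$

Since $d\theta_{ij}=\mathrm{Im}(\bar w_{ij}\,dw_{ij})/|w_{ij}|^2$, the function $\tilde J=J\prod_B|w_{ij}|^2$ is a nonzero trigonometric polynomial with $|\tilde J|\le|J|$. As a polynomial in sines and cosines it has integer coefficients and degree at most $12r$. Its nonzero Fourier coefficients therefore have modulus at least $2^{-12r}$.

After multiplication by a monomial, $\tilde J$ is a polynomial in variables $z_k$ on the unit circle. Its degree $d_k$ in a variable belonging to vertex $i$ is at most $8\deg_F(i)$. Thus $d_k\le8\Delta$ and $\sum_k d_k\le48|F|$.

Put $\xi=1/(16\Delta)$ and $\kappa=\sup_{\zeta\in\mathbb C}\mathbb E|z-\zeta|^{-1/2}\in[1,\infty)$, with $z$ uniform on the circle. For $d\le8\Delta$, the inequalities of Hölder and Jensen give

$$\mathbb E\Big|a\prod_{l=1}^d(z-\zeta_l)\Big|^{-\xi}\le|a|^{-\xi}\kappa^{d}.$$

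Apply this to one variable at a time, passing to the leading coefficient at each step. We obtain $\mathbb E|\tilde J|^{-\xi}\le2^{12r}\kappa^{48|F|}$, and hence $\mathbb P(|J|<s)\le K^{|F|}s^{\xi}$. Together with (3.4) at $s=\mathrm{vol}(A)^{1/2}$, this proves (3.3). For null sets $A$, let $s\to0$ instead.

The set $\{g>tL^{\nu(F)}\}$ has measure at most $1/(tL^{\nu(F)})$. For finite $L$ it lifts to at most $L^r/t$ grid boxes in $\mathbb T^{2|F|}$, whose projection to $\mathbb T^r$ has volume at most $1/t$. For $L=\infty$ we have $\Theta_B=\Theta_F$. In both cases (3.3) gives the stated bound. It also shows that $C_F$ has a density when $L=\infty$. ∎

## 4. From shared common lines to rotations.

For a quadratic form $\chi$ on $\mathbb R^3$, let $\|\chi\|=\max_{S^2}|\chi|$. Call $R$ *regular* if, for all $\chi\ne0$ and $t>0$,

$$\#\{k:|\chi(n_k)|\le t\|\chi\|\}\le(2\sqrt t+N^{-1/3})N. \tag{4.1}$$

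The true configuration is regular whp. To see this, use polar coordinates about a leading eigenvector of $\chi$. Then $\chi/\|\chi\|=\pm(z^2+b(1-z^2))$, where $z$ is uniform on $[-1,1]$ and $b\in[-1,1]$ depends only on the azimuth. For $t\le1/2$, the condition $|\chi|\le t\|\chi\|$ confines $z^2$ to an interval of length $4t$. Its probability is thus at most $2\sqrt t$, a bound that is trivial for larger $t$. These sets form a Vapnik–Chervonenkis class, so (4.1) follows from uniform convergence of empirical frequencies.

**Lemma 4.1.** *Let $R$ be regular, $R'$ arbitrary, and $N^{-1/3}\le\epsilon\le1$. Let $\Gamma$ be a graph whose edges satisfy*

$$\|X_i'c_{ij}-X_j'c_{ji}\|\le\delta. \tag{4.2}$$

*Suppose a vertex set $W$ has $\sum_{k\in W}\deg_\Gamma(k)\ge aN^2$, with $a\ge0$. Then for some $O\in\mathrm O(3)$, at least $(a^2-7\epsilon)N$ vertices $k\in W$ satisfy*

$$\|X_k'-OX_k\|\le K\epsilon^{-8}\delta,$$

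*where $K$ is an absolute constant.*

*Proof.* We may assume $a^2>7\epsilon$. Applying (4.1) to $\langle u,\cdot\rangle^2$ gives, for every unit vector $u$,

$$\#\{k:|\langle u,n_k\rangle|\le\epsilon\}\le3\epsilon N. \tag{4.3}$$

Taking $u\perp n_i$ shows that at most $3\epsilon N^2$ ordered pairs have $s_{ij}<\epsilon$. By Cauchy–Schwarz, at least $a^2N^3-N^2$ ordered paths of length two in $\Gamma$ have their midpoint in $W$. Hence some pair $i<j$ with $s=s_{ij}\ge\epsilon$ has a set $A\subset W$ of common neighbors with $|A|\ge(a^2-4\epsilon)N>3\epsilon N$.

*The pair is nearly congruent.* Put $E=X_i'^TX_j'-X_i^TX_j$. For $k\in A$, (4.2) shows that $\langle X_i'c_{ik},X_j'c_{jk}\rangle$ is within $2\delta$ of

$$\langle c_{ki},c_{kj}\rangle=\langle X_ic_{ik},X_jc_{jk}\rangle.$$

Thus $|c_{ik}^TEc_{jk}|\le2\delta$. Define

$$b(u,v)=u^TX_iEX_j^Tv,\qquad\chi(n)=b(n_i\times n,\ n_j\times n).$$

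Then $|\chi(n_k)|\le2\delta$ on $A$, and (4.1) forces $\|\chi\|\le2\delta/\epsilon^2$.

Write $\ell=\ell_{ij}$, $u=n_i\times\ell$ and $v=n_j\times\ell$. Then

$$\chi(xn_i+yn_j+z\ell)=-xys^2\,b(\ell,\ell)+yzs\,b(\ell,v)-xzs\,b(u,\ell)+z^2\,b(u,v).$$

Each of the four coefficients is at most $K\|\chi\|$ in modulus. Since $(\ell,u)$ and $(\ell,v)$ are orthonormal bases of the two image planes, $\|E\|\le K\delta\epsilon^{-4}$.

*Construction of $O$.* The $3\times4$ matrices $V=(X_i\ X_j)$ and $V'=(X_i'\ X_j')$ satisfy $\|V'^TV'-V^TV\|=\|E\|$. Also $VV^T=2I-n_in_i^T-n_jn_j^T\succeq(s^2/2)I$, so the pseudoinverse satisfies $\|V^+\|\le\sqrt2/s$. Put $T=V'V^+$ and let $O$ be its orthogonal polar factor. Then

$$\|T-O\|\le\|T^TT-I\|\le2\|E\|/s^2.$$

If $w$ is a unit vector in the kernel of $V$, then $V'-TV=V'ww^T$ and

$$\|T^TV'w\|=\|(V^{+})^T(V'^TV'-V^TV)w\|\le\sqrt2\,\|E\|/s.$$

Replacing $T$ by $O$ gives $\|V'w\|\le K\|E\|/s^2$. Therefore $\|V'-OV\|\le K\delta\epsilon^{-6}$.

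*The common neighbors.* For $k\in A$, (4.2) now shows that $X_k'-OX_k$ maps both $c_{ki}$ and $c_{kj}$ to vectors of norm at most $K\delta\epsilon^{-6}$. Moreover,

$$|\det(c_{ki},c_{kj})|\ge\|(n_i\times n_k)\times(n_j\times n_k)\|=s\,|\langle\ell,n_k\rangle|.$$

By (4.3), this is at least $\epsilon^2$ for all but $3\epsilon N$ vertices of $A$. The lemma follows. ∎

We will apply the lemma through the following observation. If $d(C_e(R'),C_e(R))\le D$, then $e$ satisfies (4.2) with $\delta=4\pi(D+1)/L$.

## 5. Indistinguishability from noise below the threshold.

We first record some standard properties of $G\sim G(N,\lambda/N)$. Whp it has at most $\lambda N$ edges, and its maximum degree is at most $\Delta_N$ for a deterministic $\Delta_N=o(\log N)$. For every $\epsilon>0$ there is a constant $\Delta$ such that whp at most $\epsilon N$ edges meet vertices of degree greater than $\Delta$.

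The expected number of subgraphs with $u$ vertices and $k\ge u$ edges is at most $e^u(e\lambda/2)^k(u/N)^{k-u}$. This has two consequences.

(a) For some $\gamma>0$, whp every nonempty $U$ with $e_G(U)\ge\frac54|U|$ has at least $\gamma N$ vertices.

(b) Let $\mathcal F$ be the family of nonempty edge sets with no vertex of degree one. Then $\sum_{F\in\mathcal F,\,|F|=k}p^k\le K^k$.

*Proof of Theorem 2.1(i).* Choose $\rho$ with $\varrho(\lambda)<\rho<\tau(\alpha)$. By (a), whp every overbraced set of $G$ has linear size, and so spans at most $\rho(|U|-1)$ edges.

If $\rho\le3/2$, as is the case when $\alpha=\infty$, there are no overbraced sets and $\nu(F)=0$ for all $F\subset G$. Otherwise (3.2) gives $\nu(F)\le(2-3/\rho)|F|$, and $\alpha(2-3/\rho)<1$. In both cases there is $\epsilon>0$ such that whp $G$ is *good*, meaning that its maximum degree is at most $\Delta_N$ and

$$L^{\nu(F)}\le N^{(1-2\epsilon)|F|}\qquad\text{for all }F\subset G.$$

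For a subgraph $F$ of a good graph, let $f_F$ be the density of $C_F$, viewed as a function of the full data vector. Let $F^\circ$ be the 2-core of $F$, obtained by repeatedly deleting leaves. The value on a leaf edge is uniform and independent of the others, so $f_F=f_{F^\circ}$, with $f_\emptyset=1$. Define

$$\mathcal E_G=\{y:\ f_F(y)\le N^{(1-\epsilon)|F|}\text{ for all }F\in\mathcal F,\ F\subset G\}.$$

Proposition 3.1 and (b) give

$$\mathbb P(G\text{ is good},\ Y\notin\mathcal E_G)\le\sum_{k\ge3}\big(KN^{-\epsilon/(32\Delta_N)}\big)^k=o(1). \tag{5.1}$$

Now tilt the law of $(R_1,R_2)$ by a probability density $\psi\le2$. Denote the resulting law of the data by $P^\psi$, and the resulting densities by $f_F^\psi\le2f_F$. Set

$$h(y)=\mathbb E_G\big[\mathbf 1\{G\text{ good}\}\,\mathbf 1_{\mathcal E_G}(y)\,f_G^\psi(y)\big].$$

Then $h\,dQ\le dP^\psi$, and $\int h\,dQ\to1$ by (5.1).

To estimate $\int h^2dQ$, take two independent copies $G,G'$ and put $H=G\cap G'$. Suppose both copies are good. Keep only the constraint indexed by $H^\circ$, and integrate out all coordinates outside $H$. This gives

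$$\int_{\mathcal E_G\cap\mathcal E_{G'}}f_G^\psi f_{G'}^\psi\,dQ\le\int(f_H^\psi)^2\,\mathbf 1\{f_{H^\circ}\le N^{(1-\epsilon)|H^\circ|}\}\,dQ\le2N^{(1-\epsilon)|H^\circ|}.$$

If $H$ is a forest avoiding vertices 1 and 2, then $f_H^\psi=1$ and the middle integral equals 1. Since $H\sim G(N,p^2)$, property (b) yields

$$\int h^2dQ\le1+4Np^2+2\sum_{F\in\mathcal F}p^{2|F|}N^{(1-\epsilon)|F|}\le1+4Np^2+2\sum_{k\ge3}(K\lambda N^{-\epsilon})^k=1+o(1).$$

Therefore $h\to1$ in $L^2(Q)$, and $\|P^\psi-Q\|_{\mathrm{TV}}\to0$. The choice $\psi=1$ proves the first assertion.

For the second, take $\psi=1+t(\phi-\mathbb E\phi)$ with $t>0$ small. Then $\mathbb E|\mathbb E[\psi\mid Y]-1|=2\|P^\psi-P\|_{\mathrm{TV}}\to0$, which is (2.2). ∎

## 6. Recovery above the threshold.

The estimator has two stages. Part of the data produces a list of $e^{O(N)}$ configurations, and the remaining data select one of them. It is essential that the length of the list does not depend on $L$.

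Until the last paragraph of this section, fix $\alpha\in(1/2,\infty)$, write $\tau=\tau(\alpha)$, and let $L\ge N^\alpha$ be any sequence of finite resolutions. No constant will depend on this sequence.

**Lemma 6.1.** *Let $p=\lambda/N$ with $\varrho(\lambda)>\tau$. There are constants $\gamma,K_1>0$ and a randomized procedure that produces from $Y$ a list of at most $e^{K_1N}$ configurations with the following property. Whp, some member $R'$ satisfies*

$$\|R_i'-OR_i\|\le\frac1{2L}\qquad(i\in U)$$

*for some $O\in\mathrm{SO}(3)$ and some set $U$ with $|U|\ge\gamma N$. One can take $\gamma\to1$ as $\lambda\to\infty$.*

*Proof.* Put $w(H)=L^{\nu(H)}N^{-|H|}$. If all edges of $H$ lie inside $S$, then $2|H|-3|S|\le\nu(H)\le2|H|$. Since $L^3\le(L^2/N)^\tau$, we obtain

$$(L^2/N)^{|H|-\tau|S|}\le w(H)\le(L^2/N)^{|H|}. \tag{6.1}$$

*An optimal subgraph.* Fix $\rho\in(\tau,\varrho(\lambda))$. Whp some set $S$ has $e_G(S)\ge\rho|S|$, and $|S|\ge\gamma N$ by (a). Choose a constant $\Delta$ such that, whp, deleting the edges at vertices of degree greater than $\Delta$ removes fewer than $\min\{1,(\rho-\tau)\gamma\}N$ edges. By (6.1), the remaining edges inside $S$ form a graph with $w>1$.

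Let $F$ maximize $w$ among subgraphs of $G$ with maximum degree at most $\Delta$. Choose a partition $\mathcal P$ into singletons and overbraced sets that attains (3.2) for $F$. No edge of $F$ joins different parts, since deleting it would increase $w$. Thus

$$r(F)=3(N-|\mathcal P|). \tag{6.2}$$

As $w(F)>1$, some part $U$ is overbraced, and (a) gives $|U|\ge\gamma N$.

For large $\lambda$ we can say more. Applying (6.1) with $S$ equal to all vertices gives $|F|\ge|G|-(\tau+1)N$, so at most $(\tau+1)N$ edges of $G$ cross $\mathcal P$. Fix $\epsilon<1/3$. If no part has $(1-\epsilon)N$ vertices, some union of parts has between $\epsilon N$ and $(1-\epsilon)N$ vertices. For large $\lambda$, Chernoff's bound and a union bound show that whp every such cut has at least $\lambda\epsilon N/4>(\tau+1)N$ edges. Hence we may then take $|U|\ge(1-\epsilon)N$.

*The list.* Put

$$k_e(R',y)=\frac M9\,\mathbf 1\{d(C_e(R'),y_e)\le1\},\qquad g_H(y)=\int\prod_{e\in H}k_e(R',y)\,dR'.$$

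Each $g_H$ is a probability density, and its marginal on $H_1\subset H$ is $g_{H_1}$. Consider the probability measure on pairs $(H,R')$, with $H$ of maximum degree at most $\Delta$, given by

$$\frac1Z\,N^{-|H|}\prod_{e\in H}k_e(R',Y)\,dR',\qquad Z=\sum_HN^{-|H|}g_H(Y). \tag{6.3}$$

The list will consist of independent samples of $R'$ from this measure.

Averaging over the outliers gives

$$\mathbb E[Z\mid R,G]\le(1+1/N)^m\sum_{H\subset G,\ \deg H\le\Delta}N^{-|H|}g_H(C_H).$$

Whp this sum has at most $2^{\lambda N}$ terms. Condition on $G$ and apply Proposition 3.1 with $t=e^{KN}$, for a sufficiently large $K$. Whp $g_H(C_H)\le e^{KN}L^{\nu(H)}$ for all these terms at once. Markov's inequality now gives, whp,

$$Z\le e^{KN}w(F). \tag{6.4}$$

Choose a root $u$ in each part of $\mathcal P$. Let $\mathcal B$ consist of the configurations $R'$ such that, for every vertex $i$, with $u$ the root of its part,

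$$\|R_i'-R_u'R_u^{-1}R_i\|\le\frac1{2L}\prod_{j:\,ij\in F}s_{ij}.$$

By (2.3), every $R'\in\mathcal B$ has $k_e(R',Y)=M/9$ for all $e\in F$.

The variables $\log(1/s_e)$ are pairwise independent with finite variance, so whp $\prod_{e\in G}s_e\ge e^{-KN}$. A ball of radius $t\le1$ in SO(3) has measure of order $t^3$. By (6.2), it follows that $\mathrm{vol}(\mathcal B)\ge e^{-KN}L^{-r(F)}$.

The mass of $\{F\}\times\mathcal B$ under (6.3) is therefore at least

$$Z^{-1}N^{-|F|}(L^2/18)^{|F|}e^{-KN}L^{-r(F)}=18^{-|F|}e^{-KN}\,w(F)/Z.$$

By (6.4), this is at least $e^{-K_2N}$ for a constant $K_2$. A list of $\lfloor e^{(K_2+1)N}\rfloor$ samples thus meets $\mathcal B$ whp. Any member of $\mathcal B$ has the required property on $U$. ∎

*Proof of Theorem 2.1(ii).* Suppose $\varrho(\lambda)>\tau$, and choose $\lambda_0<\lambda$ with $\varrho(\lambda_0)>\tau$. Independently declare each pair a *test pair* with probability $1-\lambda_0/\lambda$. Replace the entries on the test pairs by fresh uniform values. The resulting data $Y^0$ follow the model with $p_0=\lambda_0/N$. Their graph of correct pairs, $G_0$, consists of the pairs of $G$ that are not test pairs. Apply Lemma 6.1 to $Y^0$.

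Fix $\sigma>0$ with $a_0=\gamma^2-2\sigma^2>0$, and put $D=\lceil1/\sigma\rceil$. For a configuration $R'$, define

$$a(R')=m^{-1}\#\{e:\ d(C_e(R'),C_e(R))\le D\},$$

$$T(R')=\#\{\text{test pairs }e:\ d(C_e(R'),Y_e)\le D\}.$$

The estimator is a member $\hat R$ of the list that maximizes $T$.

Whp at most a fraction $\sigma^2+o(1)$ of all pairs have $s_e<\sigma$. By (2.3), the member supplied by Lemma 6.1 then has $a\ge a_0$.

Condition on $R,G_0,Y^0$ and the list. The pairs outside $G_0$ remain independent. Each is a correct test pair with probability $(p-p_0)/(1-p_0)$, and incorrect test pairs carry uniform values. Thus $T(R')$ is a sum of independent Bernoulli variables. With $b=(\lambda-\lambda_0)/2$, its mean is

$$b\,a(R')N+O(1)+O(N^2D^2/L^2)=b\,a(R')N+o(N),$$

uniformly in $R'$. Here we used $|G_0|=O(N)$ and $\alpha>1/2$.

The good member has $T\ge ba_0N/2$ whp. By Chernoff's bound, a member with $a\le a_1$ reaches this value with probability at most

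$$(4ea_1/a_0)^{ba_0N/2}.$$

For a sufficiently small constant $a_1>0$, this is below $e^{-2K_1N}$. A union bound over the list shows that $a(\hat R)>a_1$ whp. Lemma 4.1, with $W$ equal to all vertices and a small fixed $\epsilon$, gives $\mathrm{ov}_{K/L}(\hat R)\ge a_1^2/2$.

To make the overlap close to one, fix $\epsilon>0$ and choose $\lambda_0$ and $\sigma$ so that $a_0\ge1-\epsilon$. This fixes $K_1$. The probability that $T(R')$ deviates from its mean by more than $\epsilon bN$ is at most $2e^{-\epsilon^2bN/4}$. For large $\lambda$, whp no member of the list deviates this much. Then $a(\hat R)\ge1-4\epsilon$, and Lemma 4.1 gives $\mathrm{ov}_{K/L}(\hat R)\ge1-O(\epsilon)$.

For finite $L$, the theorem follows by applying this argument with a finite exponent below the limit of $\log L/\log N$, chosen so that $\varrho(\lambda)>\tau$ still holds.

Finally let $L=\infty$, and choose a finite $\alpha$ with $\varrho(\lambda)>\tau(\alpha)$. Exact data can be rounded to any finite resolution. The preceding result holds along every sequence of resolutions that are at least $N^\alpha$, so it holds uniformly over them. Consequently the functions

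$$\Pi_\delta(R')=\mathbb P(\mathrm{ov}_\delta(R')\ge\eta\mid Y)$$

satisfy $\inf_{\delta>0}\mathbb E\max_{R'}\Pi_\delta(R')\to1$. Since $\mathrm O(3)$ is compact, the condition $\mathrm{ov}_\delta(R')\ge\eta$ is closed in $(\delta,R',R)$. Thus $\Pi_\delta(R')$ is upper semicontinuous in $(\delta,R')$. By compactness of the configuration space, $\max\Pi_\delta$ decreases to $\max\Pi_0$ as $\delta\downarrow0$, for each $N$. A measurable maximizer of $\Pi_0$ therefore has $\mathrm{ov}_0\ge\eta$ whp. ∎

## 7. The threshold at coarse angular resolution.

Assume the hypotheses of Theorem 2.2. Put $\xi=1/\log L$ and $q_0=\xi^{3/2}$. Let $q=q(R,R')$ be the fraction of pairs with $C_e(R)=C_e(R')$.

**Lemma 7.1.** *If $R$ is regular and $R'$ is Haar distributed, then, uniformly in $R$ and in $x\in[q_0,1]$,*

$$\mathbb P(q\ge x)\le\exp\big(-(3-o(1))\sqrt x\,N\log L\big).$$

*Proof.* Suppose $q\ge x$. Let $\Gamma$ be the graph of agreeing pairs, and put $\epsilon=\xi^6$. If a set $T$ has fewer than $(1-\xi)\sqrt xN$ vertices, the degrees of the vertices outside $T$ sum to at least $\xi xN^2/2$. For large $L$ we have $(\xi x/2)^2\ge8\epsilon$. Lemma 4.1 then supplies $\epsilon N$ vertices outside $T$ on which a single orthogonal matrix matches $X$ to $X'$ within $K\epsilon^{-8}/L$.

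Starting from the empty set and repeating, we cover at least $(1-\xi)\sqrt xN$ vertices by at most $1/\epsilon$ such groups. Take a union bound over the assignment of vertices to groups, and over a $1/L$-net of $\mathrm O(3)$ for each group. The probability is at most

$$(1+1/\epsilon)^N\,(KL^3)^{1/\epsilon}\,(K\epsilon^{-24}L^{-3})^{(1-\xi)\sqrt xN}.$$

Its logarithm is $-3(1-\xi)\sqrt xN\log L+O(N\log\log L)$. Since $\sqrt x\log L\ge(\log L)^{1/4}$, the lemma follows. ∎

*Proof of Theorem 2.2.* The likelihood ratios relative to $Q$ are

$$\Lambda_R(y)=\prod_e(1+u_e),\qquad u_e=p\big(M\mathbf 1\{y_e=C_e(R)\}-1\big),\qquad Z(y)=\int\Lambda_R(y)\,dR.$$

The hypotheses give $|u_e|\le pM\to0$ and

$$\mu:=mp^2M/2=(3\beta^2+o(1))N\log L.$$

Under $Q$ we have $\mathbb Eu_e=0$ and $\mathbb Eu_eu_e'=p^2(M\mathbf 1\{C_e(R)=C_e(R')\}-1)$. Taylor expansion therefore gives, uniformly for $t\in[0,1]$,

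$$\log\mathbb E_Q[\Lambda_R^t\Lambda_{R'}^t]\le2\mu\big(t(t-1)+t^2q+o(1)\big). \tag{7.1}$$

At $t=1$, direct computation gives the bound $2\mu q$ with no error term.

Given the true $R$, the variable $\log\Lambda_R(Y)$ has mean $(1+o(1))\mu$ and variance $O(\mu)$. Choose a deterministic $\mu'=(1+o(1))\mu$ that bounds it from above whp, and put $\bar\Lambda_R=\Lambda_R\mathbf 1\{\Lambda_R\le e^{\mu'}\}$.

Since $\bar\Lambda_R\le e^{(1-t)\mu'}\Lambda_R^t$, taking $t=1/(1+q)$ in (7.1) bounds $\log\mathbb E_Q[\bar\Lambda_R\bar\Lambda_{R'}]$ by $\mu(2q/(1+q)+o(1))$. We use this bound for $q\ge1/4$, and the bound $2\mu q$ for $q<1/4$. Uniformly in $q$,

$$\log\mathbb E_Q[\bar\Lambda_R\bar\Lambda_{R'}]\le\mu\min\{2q,\ (1+o(1))\sqrt q\}. \tag{7.2}$$

Let $R'$ be a posterior sample. The triple $(R,R',Y)$ has density $\Lambda_R\Lambda_{R'}/Z$, and $(R',Y)$ has the same law as $(R,Y)$. Hence, for every set $A$ of pairs of configurations and every $z>0$,

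$$\mathbb P((R,R')\in A)\le\mathbb P(Z<z)+o(1)+\frac1z\iint_{A,\ R\text{ regular}}\mathbb E_Q[\bar\Lambda_R\bar\Lambda_{R'}]\,dR\,dR'. \tag{7.3}$$

The variable $q$ takes at most $N^2$ values. By Lemma 7.1 and (7.2), a value $x\ge q_0$ contributes to the integral at most

$$\exp\big((3\beta^2-3+o(1))\sqrt x\,N\log L\big). \tag{7.4}$$

On $\{q<q_0\}$ the integrand is at most $e^{2\mu q_0}=e^{o(N)}$.

*The case $\beta<1$.* Take $z=1/N$, so that $\mathbb P(Z<z)\le1/N$. The total contribution of (7.4) to (7.3) tends to zero. Thus any event that is exponentially unlikely in $N$ for two independent Haar configurations has probability $o(1)$ for $(R,R')$.

For bounded $\phi$ with Haar mean zero, consider

$$V=\frac1{N(N-1)}\sum_{i\ne j}\phi(R_i,R_j)\,\phi(R_i',R_j').$$

For independent configurations, McDiarmid's inequality shows that $|V|>\epsilon$ is exponentially unlikely. Hence $V\to0$ in probability for the posterior sample. By exchangeability, $\mathbb EV=\mathbb E\big(\mathbb E[\phi(R_1,R_2)\mid Y]^2\big)$, which proves (2.2).

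*The case $\beta>1$.* We first bound $Z$ from below. Let $\mathcal B$ be the set of configurations within $\xi^2/L$ of $R$ at every vertex. Its measure is $L^{-(3+o(1))N}$.

Call a pair $e$ *safe* if $s_e\ge\xi$ and both of its angles are more than $8\xi/L$ from the grid. A pair is unsafe with probability $O(\xi)$, so whp only $o(m)$ pairs are unsafe. By (2.3), $C_e$ is constant on $\mathcal B$ for every safe pair. Jensen's inequality gives

$$\log Z\ge\log\mathrm{vol}(\mathcal B)+\sum_e\frac1{\mathrm{vol}(\mathcal B)}\int_{\mathcal B}\log(1+u_e')\,dR'.$$

Given $R$, the summands are independent, with means and second moments $O(p^2M)$. For safe pairs the mean is $(1+o(1))p^2M/2$. By Chebyshev's inequality, whp

$$\log Z\ge(3\beta^2-3-o(1))N\log L.$$

Use the exponential of this lower bound as $z$ in (7.3), and take $A=\{q\le1-\epsilon\}$. By (7.4), the right side of (7.3) tends to zero. Thus $q>1-\epsilon$ whp, and Lemma 4.1 gives $\mathrm{ov}_{K/L}(R')\ge1-O(\epsilon)$, with $K$ depending only on $\epsilon$. ∎

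## 8. Summary and discussion.

In the common-lines model of Singer and Shkolnisky, partial recovery becomes possible at $p=\lambda_*/N$, and below this value the data cannot be distinguished from noise. The threshold reflects a count of constraints: an orientation has three degrees of freedom, and a common line supplies two equations. Recovery begins when the hidden graph of correct lines contains a linear-size subgraph in which the equations outnumber the unknowns. At resolution $L=N^\alpha$ with $\alpha>1/2$, a line must also be located among the outliers, which raises the required density to $3\alpha/(2\alpha-1)$.

Several questions remain. We do not determine the optimal fraction of recoverable orientations just above $\lambda_*$, or whether the correlation $N^{-1}\sum_i\hat X_iX_i^T$ can already be bounded away from zero there. The theorems do not cover fixed $L$, or the window between $L\asymp\sqrt{N/\log N}$ and $L=N^{1/2+o(1)}$. Finally, we make no claim that these thresholds can be reached in polynomial time.
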